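# THE LEAST SQUARE ESTIMATOR FOR THE SINE TRANSFORM: A PROOF BY THE BINOMIAL SERIES

Claude

*Autonomous unpublished manuscript*

*Abstract.* Hoffmann proved a rate of convergence and strong consistency for the least square estimator of an even spherical measure of bounded mass from noisy values of its sine transform. We derive both results directly from the binomial series. For independent centred errors of bounded variance, the root mean square error of the transform in the $k$ measured directions is almost surely $O(k^{-1/4}\sqrt{\log k})$, which improves his rates in every dimension. Consistency follows for asymptotically smooth sequences of directions. We also give a short proof of his mean value formulas for Poisson processes of circular cylinders, with one constant corrected.

*Keywords:* binomial series, Boolean model, least square estimator, Poisson cylinder process, sine transform

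*MSC 2020:* 62G20, 62M30, 52A22, 60D05

## 1. Introduction

When a fiber material is modelled by a Poisson process of cylinders, intersections with test segments give noisy values of the sine transform of the distribution of the fiber directions. Hoffmann [5] proposed to recover this distribution by least squares, as had been done for the cosine transform (see [4], [6]). His main result is that the estimator converges at rate $k^{-1/(2(d+1))}$ and, for suitably spread directions, is strongly consistent [5, Corollaries 1 and 2].

His proof, the only one known to us, bounds the metric entropy of a space of measures and transfers this bound to their transforms. It then applies a result of Gardner, Kiderlen and Milanfar [4, Corollary 4.2], which rests on van de Geer's chaining theorem for empirical processes [13, Theorem 9.1]. Consistency also requires injectivity of the sine transform, which is usually proved with spherical harmonics (see [7, Proposition 2.2]).

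In Section 2 we replace all of these ingredients by one observation: the binomial series writes the sine kernel as an inner product of two vectors of length $\sqrt2$. The rate then follows from the inequalities of Cauchy–Schwarz and Doob. Injectivity follows because no coefficient of the series vanishes. The argument needs only second moments of the errors and gives a better rate, which we do not claim to be optimal.

The devices themselves are known. Comparing a least square estimator with the true parameter and applying the Cauchy–Schwarz inequality in a feature space is standard for kernel methods. The closest work we know is that of Page and Grünewälder [8, Section 8]; see also [1] and, for the Lasso, [3]. Power series in $\langle u,v\rangle$ as positive definite kernels go back to Schoenberg [10], and Steinwart [12] combines them with the Weierstrass theorem. Our contribution is to show that these devices suffice for Hoffmann's problem.

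Section 3 treats the mean value formulas [5, Theorem 1] that link the estimator to cylinder processes. The proofs of all statements are collected in the Appendix.

## 2. Least square estimator

### 2.1. Preliminaries and notation

Fix $d\ge2$ and $\alpha>0$. Let $\mathcal M_e^\alpha$ be the set of even Borel measures on the unit sphere $S^{d-1}$ with mass at most $\alpha$. It is compact under weak convergence, which is metrized by the Prohorov metric $d_P$. The sine transform of a finite signed measure $\nu$ is
$$\mathbf S\nu(u):=\int_{S^{d-1}}s(u,v)\,\nu(\mathrm dv),\qquad s(u,v):=\sqrt{1-\langle u,v\rangle^2}.$$

**Lemma 1.** *There are a real Hilbert space $H$ and maps $\Phi_+,\Phi_-\colon S^{d-1}\to H$ such that*
$$s(u,v)=\langle\Phi_+(u),\Phi_-(v)\rangle,\qquad \|\Phi_\pm(u)\|^2=2$$
*for all $u,v\in S^{d-1}$.*

Let $\mathcal M\subseteq\mathcal M_e^\alpha$ be closed, let $\mu_0\in\mathcal M$, and let $v_1,v_2,\ldots$ be any fixed unit vectors. We observe $y_i=\mathbf S\mu_0(v_i)+X_i$. Throughout this section the errors $X_i$ are independent and, for some $\tau>0$,
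$$\mathbb EX_i=0,\qquad \mathbb EX_i^2\le\tau^2.\tag{2.1}$$
The sub-Gaussian condition $A^2(\mathbb E\mathrm e^{X_i^2/A^2}-1)\le\tau^2$ of [5] implies this variance bound, since $\mathrm e^x-1\ge x$.

A least square estimator $\hat\mu_k$ is a minimizer of $\sum_{i=1}^k(y_i-\mathbf S\mu(v_i))^2$ over $\mu\in\mathcal M$. One exists by compactness, and our statements hold for all choices of minimizers simultaneously. The error is measured by
$$d_k(\mu,\mu'):=\Big(\frac1k\sum_{i=1}^k\big(\mathbf S\mu(v_i)-\mathbf S\mu'(v_i)\big)^2\Big)^{1/2}.$$

### 2.2. Rate of convergence

**Theorem 1.** *Under (2.1), there is an almost surely finite random integer $N\ge2$ such that*
$$d_k(\mu_0,\hat\mu_k)^2\le 8\alpha\tau\,\frac{\log_2k}{\sqrt k}\qquad\text{for all }k\ge N.$$
*The integer $N$ does not depend on $\mu_0$ or $\mathcal M$, and $\mathbb P(N>2^{m+1})\le2/m$ for all $m\in\mathbb N$.*

Hoffmann's rate is the case $\mathcal M=\mathcal M_e^\alpha$ of the following consequence. Our three corollaries are numbered as in [5].

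**Corollary 1.** *Under (2.1), for all $k\ge N$,*
$$d_k(\mu_0,\hat\mu_k)\le6\sqrt{\alpha\tau}\,k^{-1/6}\le6\sqrt{\alpha\tau}\,k^{-1/(2(d+1))}.$$

*Remark.* Two conventions are left implicit in [5]. The errors must be centred, as they are in [4], and the threshold $N$ in the almost sure statement must be allowed to depend on the outcome. Both are necessary.

To see this, let $\mathcal M=\mathcal M_e^\alpha$ and $\mu_0=0$. The uniform measure of mass $\alpha$ has a constant transform $c>0$. If $|X_i-c|\le c/4$ for all $i\le k$, its root mean square residual is at most $c/4$. The same then holds for $\hat\mu_k$, so $d_k(\mu_0,\hat\mu_k)\ge c/2$. This always happens for the uncentred errors $X_i\equiv c$. For standard Gaussian errors it happens with positive probability for each $k$.

### 2.3. Strong consistency

Following [5] and [6], the sequence $(v_i)$ is called asymptotically smooth if the measures $\rho_k:=k^{-1}\sum_{i=1}^k\delta_{v_i}$ converge weakly to a measure $\rho$ with a strictly positive density. We shall use only that $\rho$ has full support.

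**Corollary 2.** *If (2.1) holds and $(v_i)$ is asymptotically smooth, then $d_P(\mu_0,\hat\mu_k)\to0$ almost surely.*

### 2.4. Probability measures

The sharper rates that [5] obtains for measures of known mass are also contained in Theorem 1.

**Corollary 3.** *Let $\mathcal M$ be the set of even probability measures. Under (2.1), for all $k\ge N$,*
$$d_k(\mu_0,\hat\mu_k)\le\begin{cases}6\sqrt\tau\,k^{-1/4}\log k&\text{if }d=2,\\ 6\sqrt\tau\,k^{-1/(2d)}&\text{if }d\ge3.\end{cases}$$

## 3. Parameter estimation for processes of convex cylinders

### 3.1. Preliminaries and notation

For $v\in S^2$, let $B(v)$ be the unit disc in $v^\perp$. Let $\Xi$ be a Poisson process of cylinders in $\mathbb R^3$ with intensity measure
$$\Theta=\gamma\int_{S^2}\int_0^\infty\int_{v^\perp}\mathbf 1\{rB(v)+\mathbb Rv+x\in\cdot\,\}\,\mathrm dx\,\mathbb Q(\mathrm dr)\,\mu(\mathrm dv),$$
and let $Z$ be the union of its cylinders. Here $\gamma>0$, $\mu$ is a probability measure on $S^2$, and $\mathbb Q$ is a probability measure on $(0,\infty)$ with finite first and second moments $R^{(1)}$ and $R^{(2)}$. Put
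$$a:=\pi\gamma R^{(2)},\qquad b:=\gamma R^{(1)}.$$

We use the standard geometric descriptions of the additively extended intrinsic volumes $V_j$ (see [9]). Namely, $V_3$ is volume, and $V_0$ counts the components of a finite union of compact intervals on a line. For a finite union $F$ of convex bodies with interior points, $V_2(F)=\frac12\mathcal H^2(\partial F)$, where $\mathcal H^2$ is Hausdorff measure. We also use the Mecke formula [9, Section 3.2]: for measurable $f\ge0$,
$$\mathbb E\sum_{C\in\Xi}f(C,\Xi\setminus\{C\})=\int\mathbb Ef(C,\Xi)\,\Theta(\mathrm dC).$$

### 3.2. Mean value formulas

**Theorem 2.** *Let $K\subseteq\mathbb R^3$ be compact and convex with interior points, and let $I=[0,lu]$ with $u\in S^2$ and $l>0$. Then*
$$\mathbb E\sum_{C\in\Xi}V_3(C\cap K)=aV_3(K),\qquad \mathbb EV_3(Z\cap K)=(1-\mathrm e^{-a})V_3(K),\tag{3.1}$$
$$\begin{aligned}\mathbb E\sum_{C\in\Xi}V_2(C\cap K)&=aV_2(K)+\pi bV_3(K),\\ \mathbb EV_2(Z\cap K)&=(1-\mathrm e^{-a})V_2(K)+\pi b\,\mathrm e^{-a}V_3(K),\end{aligned}\tag{3.2}$$
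$$\begin{aligned}\mathbb E\sum_{C\in\Xi}V_0(C\cap I)&=a+2lb\,\mathbf S\mu(u),\\ \mathbb EV_0(Z\cap I)&=1-\mathrm e^{-a}+2lb\,\mathrm e^{-a}\,\mathbf S\mu(u).\end{aligned}\tag{3.3}$$

This is [5, Theorem 1], except that the factor $2$ in (3.3) is printed there as $4$. The printed version is false. For example, a cylinder of radius $1$ with direction $v\perp u$ meets $I$ exactly when $x$ lies within distance $1$ of $I$ in $v^\perp$, and this region has area $\pi+2l$. The factor $2$ agrees with the linear contact distribution for circular cylinders in [11, Section 3.3].

The proof in [5] combines an inclusion–exclusion series with mixed measures of cylinders. The later proof of the surface formula in [2, Lemma 6.4] uses such a series and a translative integral formula, while [11] obtains the specific surface area by differentiating the covariance. We only count the boundary points of each cylinder that the others leave uncovered. This is a familiar approach for Boolean models (see, e.g., [14, Section 10]), and here it gives (3.2) and (3.3) at once.

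## Appendix. Proofs

**Proof of Lemma 1.** The binomial series reads
$$\sqrt{1-t}=1-\sum_{n\ge1}c_nt^n,\qquad c_n=\left|\binom{1/2}{n}\right|>0.\tag{A.1}$$
Letting $t\uparrow1$ gives $\sum_{n\ge1} c_n=1$, so (A.1) holds uniformly on $[0,1]$. Let $u^{\otimes j}\in\mathbb R^{d^j}$ be the vector of all products $u_{i_1}\cdots u_{i_j}$ of coordinates of $u$, so that $\langle u^{\otimes j},v^{\otimes j}\rangle=\langle u,v\rangle^j$. Then
$$\Phi_\pm(u):=\big(1,\ \pm\sqrt{c_1}\,u^{\otimes2},\ \pm\sqrt{c_2}\,u^{\otimes4},\ \ldots\big)\in\ell^2$$
have the required properties. $\square$

**Proof of Theorem 1.** Put $\nu_k:=\hat\mu_k-\mu_0$, which has total variation at most $2\alpha$, and $W_k:=\sum_{i=1}^kX_i\Phi_+(v_i)$. Since $\hat\mu_k$ fits the data at least as well as $\mu_0$,
$$\sum_{i=1}^k\big(X_i-\mathbf S\nu_k(v_i)\big)^2\le\sum_{i=1}^kX_i^2.$$
Expanding the squares and applying Lemma 1 and the Cauchy–Schwarz inequality, we get
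$$k\,d_k(\mu_0,\hat\mu_k)^2\le2\sum_{i=1}^kX_i\,\mathbf S\nu_k(v_i)=2\int\langle W_k,\Phi_-(v)\rangle\,\nu_k(\mathrm dv)\le4\sqrt2\,\alpha\|W_k\|.\tag{A.2}$$

We have $\|W_k\|^2=\|W_{k-1}\|^2+2X_k\langle W_{k-1},\Phi_+(v_k)\rangle+2X_k^2$. By independence and (2.1), $\|W_k\|^2$ is therefore a nonnegative submartingale with mean at most $2\tau^2k$. Doob's inequality $\mathbb P(\max_{k\le n}\|W_k\|^2>t)\le\mathbb E\|W_n\|^2/t$ gives
$$\mathbb P\Big(\max_{k\le2^{m+1}}\|W_k\|^2>2^{m+1}\tau^2m^2\Big)\le\frac2{m^2},\qquad m\ge1.$$
Let $M$ be the supremum of those $m$ for which this event occurs, with $M=0$ if there are none, and set $N:=2^{M+1}$. Then $\mathbb P(N>2^{m+1})\le\sum_{j>m}2/j^2\le2/m$, so $N$ is almost surely finite.

For $k\ge N$ we have $m:=\lfloor\log_2k\rfloor>M$, and hence $\|W_k\|\le\tau\sqrt{2k}\,\log_2k$. Inserting this into (A.2) finishes the proof. $\square$

**Proof of Corollaries 1 and 3.** Corollary 1 follows from Theorem 1 and the inequality $\log_2k\le4k^{1/6}$. With $\alpha=1$ it gives Corollary 3 for $d\ge3$, because then $k^{-1/6}\le k^{-1/(2d)}$. For $d=2$, use Theorem 1 and $\sqrt{8\log_2k}\le6\log k$ for $k\ge2$. $\square$

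**Proof of Corollary 2.** Fix an outcome with $N<\infty$. By compactness, it suffices to show that if $\hat\mu_k\to\tilde\mu$ weakly along a subsequence, then $\nu:=\tilde\mu-\mu_0$ vanishes. Along this subsequence $\mathbf S\nu_k\to\mathbf S\nu$ pointwise. The convergence is uniform, since uniform continuity of $s$ and the bound on the masses make these functions equicontinuous. By Theorem 1,
$$\int(\mathbf S\nu)^2\,\mathrm d\rho=\lim\int(\mathbf S\nu_k)^2\,\mathrm d\rho_k=\lim d_k(\mu_0,\hat\mu_k)^2=0.$$
As $\rho$ has full support, $\mathbf S\nu\equiv0$.

The integral of $s(\cdot,v)$ with respect to spherical Lebesgue measure is a positive constant. Integrating $\mathbf S\nu$ with respect to that measure thus gives $\nu(S^{d-1})=0$. Integrating it with respect to $\nu$ and using (A.1) now gives
$$0=\int\mathbf S\nu\,\mathrm d\nu=-\sum_{n\ge1}c_n\Big\|\int u^{\otimes2n}\,\nu(\mathrm du)\Big\|^2.$$
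Since every $c_n$ is positive, $\nu$ annihilates all monomials of even degree. Being even, it also annihilates those of odd degree. By the Weierstrass approximation theorem, $\nu=0$. $\square$

**Proof of Theorem 2.** The cylinder $rB(v)+\mathbb Rv+x$ meets a set $A$ if and only if
$$x\in A|v^\perp+rB(v),\tag{A.3}$$
where $A|v^\perp$ is the orthogonal projection. In particular, almost surely every ball meets only finitely many cylinders. The number of cylinders containing a given point $z$ is Poisson with mean $a$, and so is the number containing $z$ in their interior. If $U$ denotes the union of the interiors of the cylinders, then
$$\mathbb P(z\notin Z)=\mathbb P(z\notin U)=\mathrm e^{-a}.\tag{A.4}$$
Integration over $z\in K$ proves (3.1).

We treat the other two cases together. Let $F$ stand for $Z$ or for a cylinder.

* For (3.2), let $\varphi(F)=V_2(F\cap K)$, $\eta=\frac12\mathcal H^2$, $G=\partial K$ and $D(F)=\partial F\cap\operatorname{int}K$.
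* For (3.3), let $\varphi(F)=V_0(F\cap I)$, let $\eta$ be counting measure and $G=\{0\}$. Orient $I$ away from $0$, and let $D(F)$ be the set of nonzero initial points of components of $F\cap I$.

In both cases, almost surely,
$$\varphi(F)=\eta(F\cap G)+\eta(D(F))\qquad\text{for }F=Z\text{ and all }F\in\Xi.\tag{A.5}$$
In the second case this counts components by their initial points. In the first it splits $\partial(F\cap K)$ into two disjoint parts. The description of $V_2$ applies because a nonempty $C\cap K$ has interior points unless $x$ lies on the boundary of the planar convex set $K|v^\perp+rB(v)$, which is a null set.

Let $Z_C$ and $U_C$ be formed like $Z$ and $U$ from $\Xi\setminus\{C\}$. Near a point outside the closed set $Z_C$, the sets $Z$ and $C$ coincide. Hence the sets $D(C)\setminus Z_C$, which are pairwise disjoint, lie in $D(Z)$. Conversely, a point of $D(Z)$ lies in some $D(C)$ and in the interior of no cylinder. Therefore
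$$\sum_{C\in\Xi}\eta\big(D(C)\setminus Z_C\big)\le\eta(D(Z))\le\sum_{C\in\Xi}\eta\big(D(C)\setminus U_C\big).$$
By the Mecke formula, Fubini's theorem and (A.4), both sums have mean $\mathrm e^{-a}\beta$, where $\beta:=\int\eta(D(C))\,\Theta(\mathrm dC)$. Taking expectations in (A.5) yields
$$\mathbb E\sum_{C\in\Xi}\varphi(C)=a\,\eta(G)+\beta,\qquad\mathbb E\varphi(Z)=(1-\mathrm e^{-a})\,\eta(G)+\mathrm e^{-a}\beta.\tag{A.6}$$

It remains to find $\beta$. In the first case $\eta(G)=V_2(K)$. With $\mathrm dw$ denoting arc length on the circle of radius $r$ in $v^\perp$,
$$\int_{v^\perp}\eta(D(C))\,\mathrm dx=\frac12\int_{\|w\|=r}\int_{\mathbb R}\int_{v^\perp}\mathbf 1_{\operatorname{int}K}(w+tv+x)\,\mathrm dx\,\mathrm dt\,\mathrm dw=\pi rV_3(K).$$
Thus $\beta=\pi bV_3(K)$, which proves (3.2).

In the second case $\eta(G)=1$. For $A=I$, the set in (A.3) is the $r$-neighbourhood of a segment of length $l\,s(u,v)$ and has area $\pi r^2+2rl\,s(u,v)$. The mean number of cylinders meeting $I$ is therefore $a+2lb\,\mathbf S\mu(u)$. The first equation in (A.6) gives $\beta=2lb\,\mathbf S\mu(u)$, and the second completes (3.3). $\square$
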